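# Graph-Based Product Form of Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transition graph of a Markov chain can force a simple formula between two stationary probabilities, valid for all transition rates. Comte and Grosof characterized the pairs of states for which each side of the formula carries a single sum of rates. For all $d$ and $w$, we characterize the pairs for which each side carries a polynomial of degree at most $d$ that splits into factors of degree at most $w$. We give a condition on nested cuts and an equivalent condition on disjoint paths; their theorem is the case $d=w=1$. The state space may be countably infinite, provided that products are finite and the jump chain is positive recurrent. As consequences, two states are related by products of sums of rates if and only if they are connected in the cut graph, and both conjectures of Comte and Grosof on second-level cuts hold. For a finite graph $G=(V,E)$, we compute a representation of the cut graph in time $O(|E|)$ instead of $O(|V|^2|E|)$. We also show that cuts of all levels together connect a finite chain exactly when $G$ has directed treewidth one.

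## 1 Introduction

Most product-form theorems for queueing systems require the transition rates to satisfy an algebraic identity, such as detailed or partial balance [2]. Motivated by a multiserver-job queue [3], Comte and Grosof [1] studied product forms that hold for every choice of rates on a given transition graph.

Their main theorem concerns relations $\pi_i f_{i,j}=\pi_j f_{j,i}$ in which $f_{i,j}$ is a sum of rates leaving $i$ and $f_{j,i}$ is a sum of rates leaving $j$. Such an *S-product-form* relationship holds exactly when some cut is crossed only by edges starting at $i$ or $j$, and exactly when $i$ and $j$ have no joint ancestor. Chaining these relations gives products of sums, called *PS-product-form*, and cuts with more sources give more complicated formulas. Beyond a single sum, however, the conditions in [1] are only sufficient. A chain without suitable cuts might still have a product form.

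In this paper we determine the simplest formula for every pair of states. Our main result, Theorem 1, describes it in two ways.

- *Nested cuts.* We partition the graph into several parts, each of which can be left through only one node. Such a partition yields a formula whose degree is one less than the number of parts. The formula factors when the partition can be built a few parts at a time.
- *Junctions and knots.* A junction of $i$ and $j$ is a node with disjoint paths to both. The least possible degree is one more than the number of junctions. The irreducible factors correspond to *knots*, which are groups of nodes that are junctions for one another.

The theorem also shows that factors cannot be made to involve fewer states by using arbitrary functions in place of polynomials.

### 1.1 Contributions

Section 3 proves the characterization for all degrees (Theorem 1). Section 4.1 shows that connectivity in the cut graph is necessary for PS-product-form (Theorem 2). Section 4.2 finds all S- and PS-product-form pairs of a finite chain in linear time (Theorem 3). Section 4.3 proves the two conjectures of [1] (Theorem 4) and identifies the pairs of states in a finite chain that higher-level cuts can connect (Theorem 5). Section 5 treats two queues with batch arrivals.

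### 1.2 Prior work

**Graph-based product form.** Formal Markov chains, sourced cuts, joint ancestors, the cut graph and higher-level cuts all come from [1]. Our Lemmas 3 and 4 adapt the necessity proof in [1, Section 3.5], which steers the chain along two disjoint paths.

**Spanning-tree polynomials.** In a finite chain, $\pi_r$ is proportional to the polynomial that enumerates spanning trees directed toward $r$ [4]. Mihalák, Uznański and Yordanov [5] found its prime factorization in linear time, using strong components and dominators. They proposed cancelling common factors to simplify steady-state ratios, and Yordanov and Stelling [6] developed this for biochemical networks. The factorization of one tree polynomial in Proposition 3 is thus theirs, in different terms and with a different proof. What we add is a description by junctions of the factors that survive in a ratio, its equivalence with cut conditions, and lower bounds for arbitrary factors and infinite graphs.

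**Flow graphs.** After reversing all edges, junctions are the join nodes of compiler theory [7], and our preorder $\preceq_r$ is the reflexive version of the merge relation of Bilardi and Pingali [8]. Much of Lemma 2 is familiar there; we prove it for completeness. The word "junction" is used in [9], where junction queries are answered from the dominator trees of all roots. Our algorithm needs one root. It borrows from Johnson, Pearson and Pingali [10] the idea of naming a set of edges by one extreme element and its size.

**Directed treewidth.** Wiederrecht [11] characterized the digraphs of directed treewidth one by their cycles. We use his theorem only to restate Theorem 5.

## 2 Model and definitions

### 2.1 Graph notation and terminology

Throughout, $G=(V,E)$ is a countable, strongly connected directed graph with at least two nodes. Loops do not affect the balance equations, so we delete them. Paths have distinct nodes and may have length zero. The *trace* of a path or cycle on $X\subseteq V$ is the subsequence of its nodes that lie in $X$.

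Let $I,J$ be disjoint nonempty sets of nodes. A *joint ancestor* of $I$ and $J$ is a node that has a path to $I$ avoiding $J$ and a path to $J$ avoiding $I$. If there is none, $I$ and $J$ are *joint-ancestor free*.

### 2.2 Markov chains and product-form relationship

The *formal Markov chain* on $G$ has a free rate $q_{u,v}$ on each edge. The *row* of $u$ is the family of rates leaving $u$, and $q_u$ is their total, which need not equal one. An *instantiation* is a choice of positive rates such that every $q_u$ is finite and the jump chain $(q_{u,v}/q_u)$ is positive recurrent. If $\mu$ is the stationary distribution of the jump chain, we put $\pi_u=\mu_u/q_u$. This solves the balance equations, and only ratios of its entries will matter. When $G$ is finite, every positive vector is an instantiation.

**Lemma 1.** *Instantiations exist. Multiplying the rates in finitely many rows of an instantiation by factors bounded away from $0$ and $\infty$ gives an instantiation.*

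*Proof.* Enumerate the edges, choose a directed cycle $C_n$ through the $n$th edge, and put $q_e=\sum_{n:e\in C_n}2^{-n}/|C_n|$. Inflow equals outflow at each node, so $(q_u)$ is a finite invariant measure of the jump chain.

For the second claim, let $U$ be the finite set of modified rows. Mean hitting times of $U$ from outside are unchanged, and jump probabilities from $U$ change by bounded factors. Mean return times to $U$ therefore stay finite, which implies positive recurrence. ∎

We use a standard fact about the chain *watched* on a finite set $X$. For distinct $x,y\in X$, its rate from $x$ to $y$ is
$$\sum_v q_{x,v}\,\mathbb P_v(\text{the first visit to $X$, counting time $0$, is at } y),\tag{1}$$
and the restriction of $\pi$ to $X$ solves its balance equations.

A *rate sum* is a sum $\sum_{v\in S}q_{a,v}$ over a nonempty set $S$ of out-neighbors of one node $a$.

**Definition 1.** Distinct nodes $i,j$ are in *$(d,w)$-product form* if
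$$\pi_i f_{i,j}=\pi_j f_{j,i}\tag{2}$$
for every instantiation, where $f_{i,j}$ and $f_{j,i}$ never vanish and each is a finite product of real polynomials in finitely many rate sums. Each of these polynomials must have degree at most $w$, and on each side their degrees must add up to at most $d$.

In S-product-form, $f_{i,j}$ is a rate sum of $i$ and $f_{j,i}$ is a rate sum of $j$. In PS-product-form, each side is a product of rate sums of distinct nodes; we take these products to be finite. They are special cases of $(1,1)$- and $(d,1)$-product form, respectively.

### 2.3 Cuts with a given source set

**Definition 2.** Let $X\subseteq V$ be nonempty. An *$X$-sourced cut* is a partition $(V_x)_{x\in X}$ of $V$ such that $x\in V_x$ and every edge leaving $V_x$ starts at $x$. We call $X$ *closed* if such a cut exists.

For $X=\{i,j\}$, this is the $i,j$-sourced cut of [1]. Singletons and $V$ are closed.

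If $X$ is closed, every path from $v\in V_x$ to $X$ first meets $X$ at $x$. We call $x$ the *gate* of $v$ in $X$. In particular, the cut is unique.

The *quotient* $G_X$ has node set $X$, with an edge $(x,y)$, $x\ne y$, whenever $x$ has an out-neighbor in $V_y$. This edge has rate
$$Q^X_{x,y}=\sum_{v\in V_y}q_{x,v}.$$
The quotient is strongly connected. For finite $X$, it is the chain watched on $X$, by (1). We then write $L^X$ for the matrix with off-diagonal entries $-Q^X_{x,y}$ and zero row sums, and $L^X[S]$ for its principal submatrix on $S$.

### 2.4 Junctions and knots

**Definition 3.** The *interval* $[i,j]$ is the set of nodes $k$ having a path to $i$ and a path to $j$ that share only $k$. It contains $i$ and $j$. Its other nodes are the *junctions* of $i$ and $j$.

**Lemma 2.**

- **(a)** *$[i,j]\subseteq[i,l]\cup[l,j]$ for all nodes $i,j,l$.*
- **(b)** *A nonempty set $X$ is closed if and only if $[x,y]\subseteq X$ for all $x,y\in X$.*
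- **(c)** *Every interval is closed.*
- **(d)** *Let $X,Y$ be closed. If $[x,y]\subseteq X\cup Y$ for some $x\in X$ and $y\in Y$, then $X\cup Y$ is closed. If $X\cap Y\neq\emptyset$, then $X\cup Y$ and $X\cap Y$ are closed.*
- **(e)** *If $X$ is closed, then intervals between nodes of $X$ are the same in $G$ and in $G_X$. Hence so are the closed subsets of $X$.*

*Proof.* (a) Let $P,P'$ be the two paths from $k\in[i,j]$ to $i$ and $j$. Take a path from $k$ to $l$, and let $z$ be its last node on $P\cup P'$, say $z\in P$. Following $P$ to $z$ and then continuing to $l$ gives a path that meets $P'$ only at $k$. So $k\in[l,j]$.

(b) If $X$ is closed and $k\notin X$, all paths from $k$ to $X$ contain the gate of $k$. So $k$ lies in no $[x,y]$ with $x,y\in X$.

Conversely, let $V_x$ be the set of nodes having a path that meets $X$ only at its endpoint $x$. These sets cover $V$. Suppose that some node has such paths $P,P'$ to distinct $x,y$. The last node of $P$ that lies on $P'$ is then in $[x,y]\setminus X$, a contradiction. So the sets partition $V$. Finally, if $(u,v)\in E$, $u\notin X$ and $v\in V_y$, then $u\in V_y$.

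(c) We may assume $i\neq j$. Suppose that $x,y\in[i,j]$ and $k\in[x,y]\setminus[i,j]$. By Menger's theorem, some node $s\ne k$ lies on every path from $k$ to $\{i,j\}$. One of the two paths from $k$ to $x$ and $y$ avoids $s$, say the one to $x$. Then $s\ne x$, so one of the two paths from $x$ to $i$ and $j$ avoids $s$ as well. Concatenating them contradicts the choice of $s$. Now apply (b).

(d) For $x'\in X$ and $y'\in Y$, part (a) gives $[x',y']\subseteq[x',x]\cup[x,y]\cup[y,y']$. All claims now follow from (b).

(e) The trace of a path between nodes of $X$ is a path of $G_X$. Conversely, an edge $(x,y)$ of $G_X$ lifts to a path from $x$ to $y$ whose nodes after $x$ lie in $V_y$. Both operations preserve the property that two paths share only their first node. By (b), the intervals in question lie in $X$. ∎

Fix a node $r$, and write $a\preceq_r b$ if $a\in[r,b]$. By (b) and (c), this relation is reflexive and transitive.

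**Definition 4.** Nodes $a,b$ are *tied at $r$* if $a\preceq_r b$ and $b\preceq_r a$. The equivalence classes of this relation are the *$r$-knots*.

The set $\{r\}$ is an $r$-knot. By (a) and (b), a set containing $r$ is closed exactly when it is downward closed for $\preceq_r$. In particular, $[i,j]$ is a union of $i$-knots and also a union of $j$-knots.

## 3 Product form, nested cuts, and knots

### 3.1 Main theorem

**Theorem 1.** *Consider a formal Markov chain $G=(V,E)$, distinct nodes $i,j$, and integers $d,w\ge1$. The following are equivalent.*

- **(i)** *Nodes $i$ and $j$ are in $(d,w)$-product form.*
- **(ii)** *There is a closed set $X\ni i,j$ with $|X|\le d+1$ such that, for each $r\in\{i,j\}$, there are closed sets*
$$\{r\}=X^r_0\subset X^r_1\subset\dots\subset X^r_{m_r}=X$$
*whose differences $S^r_t=X^r_t\setminus X^r_{t-1}$ have at most $w$ nodes.*
- **(iii)** *Nodes $i$ and $j$ have at most $d-1$ junctions, and every $i$-knot and every $j$-knot contained in $[i,j]$ has at most $w$ nodes.*
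- **(iv)** *On all instantiations, $\pi_i/\pi_j=g_1\cdots g_n$, where each $g_t$ is an arbitrary positive function of the rows of a set $F_t$ of at most $w$ nodes, and $|F_1\cup\dots\cup F_n|\le d+1$.*

*Under (ii), relation (2) holds with*
$$f_{i,j}=\prod_{t=1}^{m_j}\det L^{X^j_t}[S^j_t],\qquad f_{j,i}=\prod_{t=1}^{m_i}\det L^{X^i_t}[S^i_t].\tag{3}$$
*One can take $X=[i,j]$ and let each $S^r_t$ be an $r$-knot. The determinants are then irreducible polynomials in the rates $Q^X$, and the two products are coprime.*

*Proof.* Proposition 1 shows that (ii) implies (i), (iv) and (3). Proposition 2 shows that (iii) implies (ii), with the stated choice of sets. Proposition 3 gives irreducibility and coprimality. Proposition 4 shows that each of (i) and (iv) implies (iii). ∎

For $d=w=1$, condition (ii) asks for an $i,j$-sourced cut, and (3) is an S-product-form relationship. Having no junction is equivalent to having no joint ancestor, by the argument in Lemma 2(b). We thus recover the main theorem of [1] for the instantiations considered here.

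In general, the least $d$ is $|[i,j]|-1$, the least $w$ is the size of the largest $i$- or $j$-knot in $[i,j]$, and one formula attains both. If $[i,j]$ is infinite, there is no formula involving finitely many rows.

### 3.2 Illustrative examples

**Example 1.** The chain in [1, Figure 2] has edges $1\to0$, $2\to1$, $3\to2$, $0\to4$, $1\to5$, $2\to6$, $4\to5$, $5\to6$, $4\to1$, $5\to2$ and $6\to3$. Here $[1,2]=\{1,2,4\}$, with parts $\{1\}$, $\{2,3,5,6\}$ and $\{0,4\}$. Nodes $1$ and $4$ are tied at $2$, while the $1$-knots in the interval are singletons. Formula (3) reads
$$\pi_1\big(q_{1,5}(q_{4,1}+q_{4,5})+q_{1,0}\,q_{4,5}\big)=\pi_2\,(q_{4,1}+q_{4,5})\,q_{2,1}.$$
Theorem 1 shows that no PS-product-form relationship links these two nodes.

**Example 2 (Two-way cycle).** On a two-way cycle with $n\ge3$ nodes, $[i,j]=V$ for all distinct $i,j$. So $V\setminus\{r\}$ is an $r$-knot, and every factorization of $\pi_i/\pi_j$ has a factor involving at least $n-1$ rows.

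### 3.3 Nested cuts imply product form

For a finite closed set $X$ and $r\in X$, put $\tau^X_r=\det L^X[X\setminus\{r\}]$, with $\tau_r^{\{r\}}=1$. By the matrix-tree theorem, this is the sum, over spanning trees of $G_X$ directed toward $r$, of the product of their rates. The Markov chain tree theorem [4] states that $(\tau^X_r)_{r\in X}$ is proportional to the stationary distribution of $G_X$. Hence
$$\pi_i\,\tau^X_j=\pi_j\,\tau^X_i\qquad(i,j\in X).\tag{4}$$

**Proposition 1.** *Condition (ii) implies (i), (iv) and (3).*

*Proof.* Let $Y\subset Z$ be finite closed sets, with $r\in Y$ and $S=Z\setminus Y$. The Schur complement of $L^Z[S]$ in $L^Z$ is the matrix of the chain $G_Z$ watched on $Y$. This is the original chain watched on $Y$, so the Schur complement is $L^Y$. Deleting row and column $r$ and taking determinants gives
$$\tau^Z_r=\tau^Y_r\,\det L^Z[S].\tag{5}$$
The last factor is positive. It is a polynomial of degree $|S|$ in rate sums of nodes of $S$.

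Apply (5) along both sequences in (ii) and substitute into (4). This gives (3), with total degree $|X|-1$ on each side, and hence (i). Taking the determinants and their reciprocals as the functions $g_t$ gives (iv). ∎

### 3.4 Small knots yield nested cuts

**Proposition 2.** *Condition (iii) implies (ii), with $X=[i,j]$ and with knots as differences.*

*Proof.* The set $X=[i,j]$ is closed and has at most $d+1$ nodes. For $r\in\{i,j\}$, list the $r$-knots in $X$ along a linear extension of $\preceq_r$. The list starts with $\{r\}$. Every initial union is downward closed, hence closed. ∎

### 3.5 Product form implies few junctions and small knots

We first show that the rates at a junction can favor either destination.

**Lemma 3.** *Let $a$ be a junction of $b$ and $r$. Let $\alpha_v$ and $\beta_v$ be the probabilities that the chain started at $v$ first visits $\{a,b,r\}$ at $b$ and at $r$, respectively. For some instantiation, $a$ has out-neighbors $v,v'$ with $\alpha_v>1/2$ and $\beta_{v'}>1/2$.*

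*Proof.* Take paths from $a$ to $b$ and to $r$ that share only $a$, and let $v,v'$ be their second nodes. Starting from any instantiation, multiply by $M$ the rate of every edge on these paths except the two first edges. Lemma 1 allows this. As $M\to\infty$, the chain started at $v$ or $v'$ follows the rest of its path with probability tending to one. ∎

**Lemma 4.** *For every $k\in[i,j]$, with $i\neq j$, there are two instantiations that differ only in row $k$ and give different values of $\pi_i/\pi_j$.*

*Proof.* If $k\in\{i,j\}$, double row $k$. The jump chain is unchanged and $\pi_k$ is halved.

Otherwise, let $\rho$ denote the rates of the chain watched on $\{i,j,k\}$, and put $h=\rho_{k,i}/(\rho_{k,i}+\rho_{k,j})$. Eliminating $\pi_k$ from its balance equations gives
$$\frac{\pi_i}{\pi_j}=\frac{\rho_{j,i}+\rho_{j,k}\,h}{\rho_{i,j}+\rho_{i,k}(1-h)}.$$
The four rates displayed do not depend on row $k$, and $\rho_{i,k}+\rho_{j,k}>0$ by irreducibility. So the ratio is strictly increasing in $h$.

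Apply Lemma 3 with $(a,b,r)=(k,i,j)$. By (1),
$$h=\frac{\sum_u q_{k,u}\alpha_u}{\sum_u q_{k,u}(\alpha_u+\beta_u)},$$
and $\alpha,\beta$ do not depend on row $k$. Making $q_{k,v}$ large gives $h>1/2$. Making $q_{k,v'}$ large instead gives $h<1/2$. ∎

Suppose now that $X=[i,j]$ is finite. We regard $H=G_X$ as a formal Markov chain with free rates $z_{a,b}$ and write $\tau_r=\tau_r^X(z)$. By Lemma 2(e), $H$ has the same intervals and knots as $G$ has within $X$.

Let $r\in\{i,j\}$. Applying (5) to $H$, along the sequence from Proposition 2, gives
$$\tau_r=\prod_S\Delta_S.\tag{6}$$
Here $S$ ranges over the $r$-knots in $X$ other than $\{r\}$. The determinant $\Delta_S$ is homogeneous of degree one in each row of $S$ and involves no other row.

**Proposition 3.** *The polynomials $\tau_i$ and $\tau_j$ are coprime, and every $\Delta_S$ is irreducible.*

*Proof.* The polynomial $\tau_r$ is homogeneous of degree zero or one in each row. A divisor of a polynomial that is homogeneous in a group of variables is itself homogeneous in that group. So in any factorization of $\tau_r$, each row occurs in at most one factor.

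Suppose that a common divisor of $\tau_i$ and $\tau_j$ involves row $k$. Neither cofactor then involves row $k$, so $\tau_i/\tau_j$ does not depend on it. This contradicts Lemma 4 applied to $H$, and proves coprimality.

Suppose next that $\Delta_S$ factors nontrivially. Then the rows of some distinct $a,b\in S$ lie in different factors, so
$$\frac{\partial^2\log\tau_r}{\partial z_{a,v}\,\partial z_{b,u}}=0\quad\text{for all edges }(a,v),(b,u)\text{ of }H.\tag{7}$$
Let $M=L^X[X\setminus\{r\}]$ and $N=M^{-1}$, with the conventions $N_{r,\cdot}=0$ and $e_r=0$ for the unit vectors $e_x$. Since $\partial M/\partial z_{a,v}=e_a(e_a-e_v)^{\mathsf T}$, we have $\partial\log\tau_r/\partial z_{a,v}=N_{a,a}-N_{v,a}$. Using $\partial N=-N(\partial M)N$, we obtain
$$\frac{\partial^2\log\tau_r}{\partial z_{a,v}\,\partial z_{b,u}}=-(N_{a,b}-N_{v,b})(N_{b,a}-N_{u,a}).\tag{8}$$

The entry $N_{x,b}$ is the mean time spent at $b$ before hitting $r$, starting from $x$. So $N_{x,b}=h_xN_{b,b}$, where $h_x$ is the probability of hitting $b$ before $r$. Because $a$ and $b$ are tied at $r$, node $a$ is a junction of $b$ and $r$. Lemma 3 gives rates and two out-neighbors of $a$ at which $h$ is above and below $1/2$, respectively. At one of them, $h$ differs from $h_a$.

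Hence the first factor in (8) is a nonzero rational function for some $v$. By symmetry, the second is nonzero for some $u$. Their product is nonzero, contradicting (7). ∎

**Proposition 4.** *Each of (i) and (iv) implies (iii).*

*Proof.* In both cases $\pi_i/\pi_j$ is a function of finitely many rows. By Lemma 4, these include all rows of $X=[i,j]$, so $X$ is finite.

Fix an instantiation $q^0$, with quotient rates $Q^0$ on $H=G_X$. For a positive vector $z$ on the edges of $H$, define $q(z)$ as follows. For each edge $(a,b)$ of $H$, multiply all rates from $a$ into $V_b$ by $z_{a,b}/Q^0_{a,b}$, and keep the remaining rates unchanged. By Lemma 1, $q(z)$ is an instantiation, and its quotient rates are $z$. By (4), its ratio $\pi_i/\pi_j$ equals
$$R(z)=\tau_i(z)/\tau_j(z).$$
Row $a$ of $q(z)$ is an affine function of row $a$ of $z$ if $a\in X$, and is constant otherwise.

*Assume (i).* Substituting $q(z)$ turns $f_{i,j}$ and $f_{j,i}$ into nonzero polynomials in $z$ with the same degree bounds. They satisfy $\tau_if_{i,j}=\tau_jf_{j,i}$. By coprimality, $\tau_j$ divides $f_{i,j}$ and $\tau_i$ divides $f_{j,i}$. Thus $|X|-1\le d$. Each $\Delta_S$ is irreducible, so it divides a factor of degree at most $w$. Thus $|S|\le w$.

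*Assume (iv).* Lemma 4 gives $X\subseteq\bigcup_tF_t$, so $|X|\le d+1$. Suppose that an $i$- or $j$-knot $S\subseteq X$ has more than $w$ nodes. Introduce a second copy $z'$ of the variables in the rows of $S$. For $U\subseteq S$, let $z^U$ use $z'$ in the rows of $U$ and $z$ elsewhere.

Each $F_t$ misses some $a\in S$. Pairing the sets $U$ that differ only in $a$ shows that $\prod_{U\subseteq S} g_t(q(z^U))^{(-1)^{|U|}}=1$. Multiplying over $t$ gives
$$\prod_{U\subseteq S}R(z^U)^{(-1)^{|U|}}=1.$$
This holds for all positive $z,z'$, so it is an identity of rational functions.

By (6) and Proposition 3, the irreducible polynomial $\Delta_S(z)$ has exponent $\pm1$ in $R(z^\emptyset)$. For $U\ne\emptyset$, the polynomials $\tau_i(z^U)$ and $\tau_j(z^U)$ do not involve the unprimed rows of $U$, whereas $\Delta_S(z)$ does. So $\Delta_S(z)$ divides neither. It therefore has exponent $\pm1$ in the whole product, a contradiction. ∎

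## 4 Cut graph and higher-level cuts

The *cut graph* $C_1(G)$ of [1] is the undirected graph on $V$ whose edges are the S-product-form pairs. By Theorem 1, these are the pairs with $[i,j]=\{i,j\}$.

### 4.1 PS-product-form relationships

A formula with small factors always comes from a sequence of relations of small degree.

**Proposition 5.** *If distinct nodes $i,j$ are in $(d,w)$-product form, there are distinct nodes $i=k_0,k_1,\dots,k_m=j$ in $[i,j]$ such that $|[k_t,k_{t+1}]|\le2w$ for all $t<m$.*

*Proof.* Suppose that $k_t\in[i,j]$ has been chosen and $k_t\ne j$. Let $B$ be $[j,k_t]$ with the $j$-knot of $k_t$ removed. This is a finite subset of $[i,j]$ containing $j$. Choose $k_{t+1}\in B$ minimal for $\preceq_i$.

We have $k_t\notin[j,k_{t+1}]$, so Lemma 2(a) gives $k_t\in[i,k_{t+1}]$. Since intervals are closed,
$$[k_t,k_{t+1}]\subseteq[j,k_t]\cap[i,k_{t+1}].$$
A node of this intersection lies either in the $j$-knot of $k_t$ or in $B$. In the second case, minimality places it in the $i$-knot of $k_{t+1}$. By Theorem 1, each of these two knots has at most $w$ nodes. The sequence strictly decreases for $\preceq_j$, so it reaches $j$. ∎

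The bound $2w$ is sharp. Take disjoint complete digraphs $A\ni k$ and $B\ni l$ with $w$ nodes each, and add all edges from $A$ to $l$ and from $B$ to $k$. Both $A$ and $B$ are closed, so every knot has at most $w$ nodes. Yet $[a,b]=A\cup B$ for all $a\in A$ and $b\in B$.

**Theorem 2.** *For distinct nodes $i,j$ of a formal Markov chain and $d\geq1$, the following are equivalent.*

- **(i)** *Nodes $i$ and $j$ are in PS-product-form with at most $d$ sums on each side.*
- **(ii)** *Their distance in $C_1(G)$ is at most $d$.*
- **(iii)** *The interval $[i,j]$ has at most $d+1$ nodes, no two of which are tied at $i$ or at $j$.*
- **(iv)** *The ratio $\pi_i/\pi_j$ is a product of at most $d+1$ positive functions, each of a single row.*

*In this case the shortest path from $i$ to $j$ in $C_1(G)$ is unique, and its node set is $[i,j]$.*

*Proof.* Multiplying the S-product-form relations along a path shows that (ii) implies (i), as in [1, Section 4.2]. Condition (i) implies $(d,1)$-product form, which by Theorem 1 is equivalent to both (iii) and (iv). Under these conditions, Proposition 5 with $w=1$ gives a path of $C_1(G)$ inside $[i,j]$. This proves (ii).

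By repeated use of Lemma 2(a), every path from $i$ to $j$ in $C_1(G)$ contains $[i,j]$. So every shortest path has exactly this node set. The order of its nodes is fixed by their distances from $i$. ∎

### 4.2 Algorithmic discovery

The cut graph can have quadratically many edges, but it has a short description.

**Theorem 3.** *Let $G$ be finite. In time $O(|E|)$ on a word RAM, one can compute a family of cliques of total size at most $2|V|$ whose edges are exactly those of $C_1(G)$. Within the same time, one can prepare to decide in $O(1)$ time whether any two given nodes are in S-product-form, and whether they are in PS-product-form.*

The proof is in Appendix A. The algorithm of [1] takes time $O(|V|^2|E|)$.

### 4.3 Higher-level cuts

Let $\mathcal P_0$ be the partition of $V$ into singletons. To form $\mathcal P_n$, join two classes of $\mathcal P_{n-1}$ whenever they are joint-ancestor free, and merge each connected component of the resulting graph. The classes of $\mathcal P_1$ are the components of $C_1(G)$.

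These joins are the *narrow* level-$n$ cuts of [1, Section 4.3]. A *broad* cut there needs only its two source sets to lie in the two classes; those source sets are then joint-ancestor free [1, Section 3.4]. Comte and Grosof conjectured that the two notions join the same classes at level two. They also made a stronger conjecture about adding one node at a time, and proved a case in which one of the sets is a singleton.

**Lemma 5.** *Let $I,J$ be disjoint nonempty sets.*

- **(a)** *If $I\cup J$ is closed, then $I$ and $J$ are joint-ancestor free.*
- **(b)** *Suppose that $I,J$ are joint-ancestor free, $x,y\in I\cup J$, and $k\in[x,y]\setminus(I\cup J)$. Then either $k$ is a junction of two nodes of $I$ and can reach $I$ avoiding $J$, or the same holds with $I,J$ exchanged.*
- **(c)** *If $I,J$ are joint-ancestor free and are contained in disjoint closed sets $K,K'$, respectively, then $K\cup K'$ is closed.*

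*Proof.* (a) A joint ancestor would have two different gates in $I\cup J$.

(b) Stop the two paths from $k$ at their first nodes in $I\cup J$. These nodes are distinct. Since $k$ is not a joint ancestor, both lie in $I$ or both lie in $J$.

(c) Take $x\in I$ and $y\in J$. By (b), $[x,y]\subseteq K\cup K'$. Apply Lemma 2(d). ∎

**Theorem 4.** *Both conjectures of [1] hold for every formal Markov chain, and the first holds at every level. Precisely, let $K,K'$ be distinct classes of $\mathcal P_n$, and let $I\subseteq K$ and $J\subseteq K'$ be nonempty and joint-ancestor free.*

- **(i)** *The classes $K$ and $K'$ are joint-ancestor free.*
- **(ii)** *If $n=1$ and $(I,J)\ne(K,K')$, then a node of $K\setminus I$ can be added to $I$, or a node of $K'\setminus J$ to $J$, so that the two sets remain joint-ancestor free.*

*Proof.* We first show by induction that all classes are closed. By Lemma 5(c), the union of two joined closed classes is closed. By Lemma 2(d), so is the union along any finite sequence of joins. Lemma 2(b) then shows that each merged class is closed. Statement (i) now follows from Lemma 5(c) and (a).

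For (ii), let $A$ be the set of nodes that can reach $I$ avoiding $J$, and define $B$ symmetrically. By [1, Section 3.4], these sets partition $V$, every edge from $A$ to $B$ starts in $I$, and every edge from $B$ to $A$ starts in $J$.

Suppose that some $x\in K\setminus I$ lies in $A$. Every path from $A$ to $J$ meets $I$, and every path from $B$ to $I\cup\{x\}$ meets $J$. So $I\cup\{x\}$ and $J$ are joint-ancestor free. The same argument applies to a node of $K'\setminus J$ in $B$.

There remains the case $K\cap A=I$ and $K'\cap B=J$. A node $k$ as in Lemma 5(b) would lie in $K\cap A$ or in $K'\cap B$, which is impossible. So $I\cup J$ is closed.

Say $I\ne K$. Since $K$ is connected in $C_1(G)$, some $x\in K\setminus I$ is adjacent to some $a\in I$. The closed sets $\{x,a\}$ and $I\cup J$ intersect, so their union is closed. By Lemma 5(a), $I\cup\{x\}$ and $J$ are joint-ancestor free. ∎

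We can also say how far the whole hierarchy reaches. A *cycle tree* of a digraph is an undirected tree on its nodes in which the node set of every directed cycle is connected.

**Theorem 5.** *Let $G$ be finite. Nodes $i,j$ lie in a common class of some $\mathcal P_n$ if and only if $G_{[i,j]}$ has a cycle tree. Moreover, $\mathcal P_n=\{V\}$ for some $n$ if and only if $G$ has a cycle tree.*

The proof is in Appendix B. Wiederrecht [11] proved that a finite strongly connected digraph with at least two nodes has directed treewidth one exactly when its cycle hypergraph is a hypertree, that is, when it has a cycle tree. Higher-level cuts therefore connect exactly the finite chains of directed treewidth one.

Theorem 5 concerns the cuts themselves. We do not claim that the level of a pair equals the least number of alternating sums and products needed in a formula for it.

## 5 Examples

Both queues below come from [1, Section 5]. Their states are $t\ge0$ and $\bar t$ for $t\ge1$, and both have the edges $t+1\to t$, $t\to\overline{t+1}$ and $\bar t\to t$.

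### 5.1 Queue with truncated batches

This queue also has an edge $\bar t\to\overline{t+1}$ whenever $3\nmid t$. Writing missing rates as zero, the cut equations give $\pi_0q_{0,\bar1}=\pi_1q_{1,0}$ and, for $t\ge1$,
$$\pi_{\bar t}\,q_{\bar t}=\pi_t\,q_{t,t-1},\qquad \pi_{t+1}\,q_{t+1,t}\,q_{\bar t}=\pi_t\big(q_{t,\overline{t+1}}\,q_{\bar t}+q_{t,t-1}\,q_{\bar t,\overline{t+1}}\big).$$
So every pair is in $(d,2)$-product form for some $d$.

The value $2$ cannot be lowered. The paths $\bar1\to1$ and $\bar1\to\bar2\to2$ show that $\bar1\in[2,1]$. The paths $1\to0\to\bar1$ and $1\to\bar2\to2$ show that $1\in[2,\bar1]$. So $1$ and $\bar1$ are tied at $2$, and $\pi_1/\pi_2$ is not a product of functions of single rows.

### 5.2 Queue with batches of size one or two

This queue instead has the edges $\bar t\to t+1$. Fix $n\ge3$. From each $t\in\{1,\dots,n-1\}$, one can descend to $0$ or climb along $t\to\overline{t+1}\to t+1\to\cdots\to n$. Hence $t\in[0,n]$ and $t\in[t-1,n]$.

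For $2\le t\le n-1$, the paths
$$t-1\to t-2\to\overline{t-1}\to t\qquad\text{and}\qquad t-1\to\bar t\to t+1\to\cdots\to n$$
share only their first node, so $t-1\in[t,n]$. Thus $1,\dots,n-1$ all lie in one $n$-knot. By Theorem 1, every finite factorization of $\pi_0/\pi_n$ has a factor that depends on at least $n-1$ rows. Unlike the first queue, this one has no product form with factors of bounded size.

## A Computing the cut graph

Fix a node $r$. Let $D(c)$ be the set of nodes all of whose paths to $r$ contain $c$. These sets are the subtrees of the dominator tree of the reversed graph, which can be computed in linear time [12].

Every edge leaving $D(c)$ starts at $c$. Consequently, each node of $D(c)$ has a path to $c$ inside $D(c)$. Let $\operatorname{In}(c)$ be the set of edges entering $D(c)$. It is empty exactly when $c=r$.

**Lemma 6.** *Two distinct nodes are adjacent in $C_1(G)$ if and only if they can be named $c\ne r$ and $e$ so that one of the following holds.*

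- **(α)** *$\operatorname{In}(c)=\operatorname{In}(e)$.*
- **(β)** *Every edge of $\operatorname{In}(c)$ starts at $e$.*
- **(γ)** *$c\in D(e)$, some edge of $\operatorname{In}(c)$ starts at $e$, and the edges of $\operatorname{In}(c)$ not starting at $e$ form $\operatorname{In}(e)$.*

*Proof.* Let $(A,B)$ be an $a,b$-sourced cut with $a\in A$ and $b,r\in B$. Then $A\subseteq D(a)$. Any node of $B\cap D(a)$ reaches $a$ inside $D(a)$, and must pass through $b$ to do so. If $b\notin D(a)$, it follows that $A=D(a)$, and (β) holds with $(c,e)=(a,b)$.

Suppose that $b\in D(a)$. Every path from $B\cap D(a)$ to $r$ visits $a$, and hence $b$. On the other hand, a node of $A$ can reach $a$ inside $A$ and then reach $r$ avoiding $b$, because $a\notin D(b)$. Hence $D(b)=B\cap D(a)$ and $A=D(a)\setminus D(b)$.

An edge of $\operatorname{In}(a)$ starts in $B\setminus\{b\}$, so it ends in $B\cap D(a)=D(b)$. Thus $\operatorname{In}(a)\subseteq\operatorname{In}(b)$. Every other edge of $\operatorname{In}(b)$ starts in $A$, hence at $a$. So (α) or (γ) holds with $(c,e)=(b,a)$.

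Conversely, under (β), the set $D(c)$ and its complement form a $c,e$-sourced cut. Under (α), the sets $D(c)$ and $D(e)$ intersect and are therefore nested, so we may assume $c\in D(e)$. Under (α) or (γ), put $A=D(e)\setminus D(c)$.

An edge leaving $A$ either leaves $D(e)$ or belongs to $\operatorname{In}(c)\setminus\operatorname{In}(e)$. In both cases it starts at $e$. No edge of $\operatorname{In}(e)$ ends in $A$, because $\operatorname{In}(e)\subseteq\operatorname{In}(c)$. So every edge entering $A$ comes from $D(c)$ and starts at $c$. ∎

*Proof of Theorem 3.* The *top* of an edge $(u,v)$ is the lowest common ancestor of $u$ and $v$ in the dominator tree. It is $u$ if $v\in D(u)$, and the parent of $u$ otherwise. The edge belongs to $\operatorname{In}(c)$ exactly when $c$ lies on the tree path from $v$ to the top, with the top excluded.

Sort the edges by decreasing depth of their tops. At equal depth, put first the edges that do not start at their top. For each $c\ne r$, compute the following.

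1. The size $n(c)$ of $\operatorname{In}(c)$. Add $+1$ at the head and $-1$ at the top of each edge, and take subtree sums. We also set $n(r)=0$.
2. The first edge $\varepsilon(c)$ of $\operatorname{In}(c)$, and its starting node $s(c)$. Process the edges in order, label the unlabeled nodes on their tree paths, and merge each newly labeled node into its parent. Since the tree is known in advance, these set operations take linear total time [13].
3. The number $n'(c)$ of edges from $s(c)$ into $D(c)$. The set $D(c)$ is an interval of preorder numbers. Radix-sort the edges by tail and then by preorder number of the head, together with the endpoints of all queried intervals, and read off the counts.

These data decide the three conditions of Lemma 6.

Condition (α) holds exactly when $e\neq r$, $\varepsilon(c)=\varepsilon(e)$ and $n(c)=n(e)$. Indeed, if the first edges agree, then $c$ and $e$ lie on one tree path, say with $e$ above $c$. By the ordering, every edge of $\operatorname{In}(c)$ has its top strictly above $e$. So $\operatorname{In}(c)\subseteq\operatorname{In}(e)$, and equal sizes give equality.

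Condition (β) holds exactly when $e=s(c)$ and $n'(c)=n(c)$.

Condition (γ) holds exactly when $e=s(c)$, $c\in D(e)$ and $n(c)-n'(c)=n(e)$. Indeed, under (γ), the edges of $\operatorname{In}(c)$ starting at $e$ have the deepest top, so $e=s(c)$. Conversely, if $e=s(c)$ and $c\in D(e)$, the ordering forces every edge of $\operatorname{In}(c)$ not starting at $e$ to have its top strictly above $e$. These edges lie in $\operatorname{In}(e)$, and the count gives equality.

Conditions (β) and (γ) depend on $c$ only through $\operatorname{In}(c)$. For (γ), this is because, given $(e,v)\in\operatorname{In}(c)$, we have $c\in D(e)$ exactly when $v\in D(e)$.

Now group the nodes $c\ne r$ by the pair $(\varepsilon(c),n(c))$, using radix sort. Attach $s(c)$ to a group if it passes test (β) or (γ). By Lemma 6, the resulting sets are cliques that cover all edges of $C_1(G)$. Their total size is at most $2(|V|-1)$.

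Two nodes are adjacent exactly when they share a group or one is attached to the other's group. A traversal of the cliques finds the components of $C_1(G)$, which are the PS-product-form classes by Theorem 2. ∎

## B Pairs connected by higher-level cuts

We prove Theorem 5. Define *assembled* sets recursively: singletons are assembled, and so is every closed set that is the disjoint union of two assembled sets.

**Step 1: Reduction to assembled sets.** Since $G$ is finite, the partitions $\mathcal P_n$ stabilize at some $\mathcal P_\infty$. We make three observations.

- Every class of $\mathcal P_n$ is assembled. Add its subclasses one at a time, each joined to an earlier one. The partial unions are closed, as in the proof of Theorem 4.
- Every assembled set lies in one class of $\mathcal P_\infty$. By induction, each of its two pieces lies in a class. The pieces are joint-ancestor free by Lemma 5(a). If their classes differed, Theorem 4(i) would join them.
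- A nonempty intersection of an assembled set with a closed set is assembled, by induction and Lemma 2(d).

It follows that $i,j$ share a class of $\mathcal P_\infty$ exactly when $[i,j]$ is assembled, and that $\mathcal P_\infty=\{V\}$ exactly when $V$ is assembled. By Lemma 2(e), it remains to show that a finite strongly connected graph has an assembled node set if and only if it has a cycle tree. We use induction on $|V|$. Both properties hold when $|V|\le2$.

**Step 2: An assembled graph has a cycle tree.** Write $V$ as the disjoint union of assembled sets $X$ and $Y$. By induction, $G_X$ and $G_Y$ have cycle trees. The trace on $X$ of a directed cycle of $G$ is empty, a single node, or a directed cycle of $G_X$. The same holds for $Y$.

Call the head of an edge between $X$ and $Y$ an *entry*. Let $\sigma$ send each node of $X$ to its gate in $Y$, and each node of $Y$ to its gate in $X$. A walk that enters one side at $x$ next enters the other side at $\sigma(x)$. So the successive entries of a closed walk meeting both sides form a periodic orbit of $\sigma$.

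Taking a closed walk that uses every edge shows that all entries form a single periodic orbit. Every directed cycle meeting both sides therefore contains all entries. Joining the two trees by an edge between an entry in $X$ and an entry in $Y$ gives a cycle tree of $G$.

**Step 3: A graph with a cycle tree is assembled.** Let $|V|\ge3$, and let $v$ be a leaf of the cycle tree, with neighbor $u$. Every directed cycle through $v$ contains $u$, so deleting $u$ destroys strong connectivity. Hence $V\setminus\{u\}$ splits into nonempty sets $S,T$ with no edge from $T$ to $S$.

Let $G_1$ be obtained by identifying $T$ with $u$, and $G_2$ by identifying $S$ with $u$, deleting loops in both cases. Both graphs are smaller than $G$ and strongly connected. The set $S\cup\{u\}$ is closed in $G$, with quotient $G_1$.

A directed cycle of $G_1$ or $G_2$ that avoids $u$ is a cycle of $G$. One that contains $u$ is the trace of a cycle of $G$ through $u$. To see this, expand its edge into $u$ by a path through $T$ in the case of $G_1$, and its edge out of $u$ by a path through $S$ in the case of $G_2$, whenever that edge is not already in $G$.

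Root the cycle tree at $u$. Define a tree on $S\cup\{u\}$ by keeping the parent of each $s\in S$ if that parent lies in $S$, and making $u$ its parent otherwise. Cycles inside $S$ remain connected. A cycle of $G$ through $u$ contains the parent of each of its other nodes, so its trace is connected in the new tree. Thus $G_1$ has a cycle tree, and so does $G_2$ by the same construction. By induction, both node sets are assembled. In particular, $S\cup\{u\}$ is assembled in $G$.

For a closed set $Z$ of $G_2$, put $\widehat Z=Z\cup S$ if $u\in Z$, and $\widehat Z=Z$ otherwise. Then $\widehat Z$ is closed in $G$. In the first case, extend the $Z$-sourced cut by making each node of $S$ a part of its own. In the second, add $S$ to the part containing $u$.

The map $Z\mapsto\widehat Z$ preserves disjoint unions and sends singletons to assembled sets. It therefore sends the assembled set $T\cup\{u\}$ to an assembled set, which is $V$. ∎

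## References

1. C. Comte and I. Grosof. Graph-based product form. arXiv:2502.13890, 2025.
2. F. P. Kelly. *Reversibility and Stochastic Networks*. Cambridge University Press, 2011.
3. I. Grosof, M. Harchol-Balter, and A. Scheller-Wolf. New stability results for multiserver-job models via product-form saturated systems. *ACM SIGMETRICS Performance Evaluation Review*, 51(2), 2023.
4. V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8(2), 1989.
5. M. Mihalák, P. Uznański, and P. Yordanov. Prime factorization of the Kirchhoff polynomial: compact enumeration of arborescences. *ANALCO*, 2016. arXiv:1507.07727.
6. P. Yordanov and J. Stelling. Efficient manipulation and generation of Kirchhoff polynomials for the analysis of non-equilibrium biochemical reaction networks. *Journal of the Royal Society Interface*, 17, 2020.
7. R. Cytron, J. Ferrante, B. K. Rosen, M. N. Wegman, and F. K. Zadeck. Efficiently computing static single assignment form and the control dependence graph. *ACM Transactions on Programming Languages and Systems*, 13(4), 1991.
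8. G. Bilardi and K. Pingali. Algorithms for computing the static single assignment form. *Journal of the ACM*, 50(3), 2003.
9. L. Georgiadis, D. Graf, G. F. Italiano, N. Parotsidis, and P. Uznański. All-pairs 2-reachability in $O(n^\omega\log n)$ time. *ICALP*, 2017. arXiv:1612.08075.
10. R. Johnson, D. Pearson, and K. Pingali. The program structure tree: computing control regions in linear time. *PLDI*, 1994.
11. S. Wiederrecht. A note on directed treewidth. arXiv:1910.01826, 2019.
12. S. Alstrup, D. Harel, P. W. Lauridsen, and M. Thorup. Dominators in linear time. *SIAM Journal on Computing*, 28(6), 1999.
13. H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences*, 30(2), 1985.
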